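# Streaming Minimal Batches at Every Fairness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must a replicated system wait before it can place a transaction in a fair batch? Batch-order-fairness fixes a threshold $\gamma$ and makes $y$ depend on $x$ when $\gamma n$ of the $n$ replicas receive $x$ first. The smallest possible batches are the strongly connected components of these dependencies, which can be infinite. Ramseyer and Goel showed that streaming Ranked Pairs gives a fairness guarantee for every $\gamma$ at once, with delay $(n+1)\Delta$ when all votes arrive within time $\Delta$. Its output, however, need not divide into these batches.

We show that, without faults, one append-only log can contain the minimal batches of every threshold as contiguous, correctly ordered intervals. For vote thresholds strictly between $n/2$ and $n$, the optimal worst-case delay of a deterministic algorithm is exactly $2\Delta$ for one threshold, and exactly $3\Delta$ for two or more. If $f$ replicas may misreport and $s$ votes on each transaction may be missing, delay $3\Delta$ still suffices for all thresholds, with batches that are minimal up to a slack of $2f+s$ votes. This slack is necessary throughout the same range, provided $n-s\ge\max\{2,2f\}$. The algorithms use no clocks and remain live under asynchrony, given an agreed stream of votes.

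## 1 Introduction

Each of $n$ replicas receives an unbounded stream of transactions in its own order, and the system must merge these orders into one append-only log. Majorities can be cyclic, so Kelkar et al. [6] ask that the log be divided into *batches*: if $\gamma n$ replicas receive $x$ before $y$, then $x$ is not in a later batch than $y$.

Ramseyer and Goel [9] recast this as a streaming problem in social choice, and make two points. The condition says nothing unless batches are required to be small. Moreover, no single $\gamma$ is best, because different thresholds protect different pairs. They respond with a streaming form of Ranked Pairs [14] that serves all thresholds together. Its guarantee concerns individual reversed pairs, and its delay bound grows by $\Delta$ for every level of edge weight that it distinguishes.

This suggests a question about the batches themselves. *Can one log contain the minimal batches of every threshold, and how much delay does each additional threshold cost?*

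On a finite set of transactions, existence is easy. Components split as the threshold rises, so they can be sorted recursively. In a stream, a component may keep growing forever. The algorithm must commit to positions inside it while respecting the batches of every higher threshold, which may also still be growing.

### 1.1 Our Results

We describe a fairness demand by a *requirement* $(\ell,k)$, a pair of integers with $n/2<\ell\le k\le n$. The batches must respect every dependency supported by $k$ replicas. Two transactions may share a batch only if each reaches the other through dependencies supported by $\ell$ replicas (Definition 3.1). Taking $\ell=k$ demands exactly minimal batches.

Suppose that at most $f$ replicas misreport, and that each transaction gets at least $n-s$ votes within time $\Delta$ of being sent. The *core* of $(\ell,k)$ is the integer interval
$$[\,\ell+f,\ k-f-s\,].$$

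**Theorem 1.1.** *Assume $n-s\ge\max\{2,2f\}$. Let $\mathcal R$ be a nonempty set of requirements, none of which has $k=n$ if $f=0$. Consider deterministic algorithms that output every transaction and meet all of $\mathcal R$ in a single log.*

1. *If some core is empty, there is no such algorithm.*
2. *If the cores have a common point, the optimal worst-case delay is exactly $2\Delta$.*
3. *If every core is nonempty, delay $3\Delta$ is achievable. It is optimal whenever two requirements with $k<n$ have disjoint cores.*

Nonempty intervals without a common point include a disjoint pair. The theorem therefore settles every set of requirements with $k<n$. The second threshold costs one more $\Delta$, and all further thresholds are free.

The algorithm in part 3 knows only the number $n-s$. It does not use $\mathcal R$, $f$ or $\Delta$, and it never invents votes for an unresponsive replica. Part 1 also shows that the slack of $2f$ votes in the guarantee of [9] is the least possible for majority thresholds.

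The upper bounds rest on one observation. A component can extend arbitrarily far into the future, but the set of transactions that $x$ *cannot reach* is finite, and it is known $2\Delta$ after $x$ is sent. These sets, one per threshold, form a sort key.

Our fairness condition differs from the formal definition in [9], and we do not speed up Ranked Pairs itself. When imposed at all thresholds, the two conditions can force different logs (§3.2).

## 2 Preliminaries and System Model

There is a finite or countable set $V$ of transactions with distinct, totally ordered identifiers. Transaction $x$ is sent at time $t_x\ge0$, and only finitely many are sent by any given time. Each replica has a *true order* on $V$, the order in which it receives transactions. Let $w(x,y)$ be the number of replicas whose true order has $x$ before $y$. Thus $w$ is the ordering graph of [9] on the true orders, with counts in place of fractions.

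Each replica publishes a *vote*, a list to which it appends distinct transactions that have already been sent. The vote of an *honest* replica is always an initial segment of its true order. At most $f$ replicas are *faulty* and may append in any order. An algorithm sees all appends as one sequence of events, as supplied by a consensus layer (Appendix B), and maintains an append-only log.

Put $q=n-s$. A transaction is *complete* once it appears in $q$ votes. We assume that every transaction eventually becomes complete. The missing replicas can differ between transactions. The setting of [9] has $s=0$.

**Definition 2.1 (Delay).** An execution is *timely* if every $x$ is complete before time $t_x+\Delta$. An algorithm is *live* if it eventually outputs every transaction in every execution. It has *delay* $D$ if, in every timely execution, it outputs each $x$ by time $t_x+D$.

## 3 Defining Fair Batches

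### 3.1 Requirements

**Definition 3.1.** An ordering of $V$ *meets* the requirement $(\ell,k)$ if it can be partitioned into intervals, called batches, with two properties.

- *Fairness.* If $w(x,y)\ge k$, then the batch of $x$ is not after the batch of $y$.
- *Minimality.* Any two transactions in one batch reach each other along edges with $w\ge\ell$.

Different requirements may use different partitions of the same ordering. In the notation of [9], $k=\gamma n$ and $\ell=(\gamma-2\delta)n$. When $\ell=k$, the batches must be exactly the strongly connected components at threshold $k$. From now on we simply say *components*.

**Observation 3.2.** *Suppose some path from $x$ to $y$ has all weights at least $k$, and no path from $y$ to $x$ has all weights at least $\ell$. Then every ordering that meets $(\ell,k)$ has $x$ before $y$.*

*Proof.* By fairness along the path, the batch of $x$ is not after that of $y$. By minimality, the two batches differ. ∎

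Write $p_w(x,y)$ for the maximum, over paths from $x$ to $y$, of the minimum weight on the path. Schulze's method [11] ranks $x$ above $y$ when $p_w(x,y)>p_w(y,x)$. These two numbers sum to at least $n$, so the larger then exceeds $n/2$. Hence an ordering that meets every $(k,k)$ must extend Schulze's relation.

### 3.2 Comparison to Prior Work

Aequitas [6] builds batches from components at one threshold. It waits for a whole component before releasing any of it, and can wait forever. Themis [5] restores liveness by releasing batches in pieces. Its batches come from a majority tournament and need not be minimal in our sense [9, Lemma 3.8]. Kiayias, Leonardos and Shen [7] stream long components at one threshold, using timestamps and a bound on dissemination time.

Ramseyer and Goel [9, Definition 3.5] require every reversed edge of weight at least $k$ to be justified by an opposite path with weights at least $\ell$, whose vertices appear in order in the log. Definition 3.1 also supplies an opposite path, but its vertices need not appear in order. In exchange, it supplies actual batches. Lemma 3.6 of [9] states that their condition also puts components in the correct order. Appendix A gives a four-transaction counterexample to that lemma, in which the two conditions are incompatible. The example does not affect their theorem that Ranked Pairs satisfies their definition.

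## 4 Sorting by Unreachable Sets

### 4.1 Quorum Weights

We first replace $w$ by weights that the algorithm can observe and that never change.

Let $Q_x$ be the first $q$ replicas to vote on $x$. Take distinct $x,y$, and suppose $x$ becomes complete first. At that moment each vote in $Q_x$ determines an order on the pair, with an absent $y$ counted as later. Define $u(x,y)$ and $u(y,x)$ as the numbers of these votes in each direction, so that $u(x,y)+u(y,x)=q$. Let $h(x,y)$ count the honest replicas whose true order has $x$ before $y$.

**Lemma 4.1.** *For distinct transactions $x,y$:*

1. *Once $x$ is complete, $u(x,y)$ and $u(y,x)$ are known. If $y$ has appeared in no vote when $x$ becomes complete, then $u(x,y)=q$.*
2. *If $u(x,y)=q$, then $x$ becomes complete before $y$.*
3. *We have $h(x,y)-s\le u(x,y)\le h(x,y)+f$, and hence $w(x,y)-f-s\le u(x,y)\le w(x,y)+f$.*

*Proof.* Part 1 is immediate from the definition.

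For part 2, suppose $y$ becomes complete first. All $q$ votes in $Q_y$ then contain $x$ before $y$. So $x$ was already complete, a contradiction.

For part 3, every honest replica in the relevant quorum is counted according to its true order. The quorum omits $s$ replicas and contains at most $f$ faulty ones. Finally, $h\le w\le h+f$. ∎

For $1\le j\le q$, let $G_j$ be the directed graph on $V$ whose edges are the pairs with $u(x,y)\ge j$. Then $G_1\supseteq\dots\supseteq G_q$, and $G_q$ is acyclic by part 2. Call an ordering *$j$-sorted* if the components of $G_j$ are intervals and every edge of $G_j$ between distinct components points forward.

**Lemma 4.2.** *If $j$ lies in the core of $(\ell,k)$, then every $j$-sorted ordering meets $(\ell,k)$.*

*Proof.* Use the components of $G_j$ as batches. If $w(x,y)\ge k$, then $u(x,y)\ge k-f-s\ge j$, which gives fairness. Every edge of $G_j$ has $w\ge j-f\ge\ell$, which gives minimality. ∎

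### 4.2 The Sort Key

Define
$$C(x)=\{x\}\cup\{y:u(y,x)>0\},\qquad N_j(x)=\{y:\ x\text{ does not reach }y\text{ in }G_j\},$$
where every transaction reaches itself. By Lemma 4.1, every member of $C(x)$ has appeared in a vote by the time $x$ is complete, so $C(x)$ is finite. Every $y\notin C(x)$ has $u(x,y)=q$. Therefore
$$N_j(x)\subseteq C(x)\setminus\{x\}.\tag{1}$$

For distinct finite sets $A,B\subseteq V$, write $A<B$ if the element of $A\triangle B$ with the smallest identifier lies in $B$. This is the lexicographic order on indicator vectors. It is a total order that extends proper inclusion.

**Definition 4.3.** The *key* of $x$ is $K(x)=(N_1(x),\dots,N_q(x))$. Write $x\prec y$ if $K(x)$ is lexicographically smaller than $K(y)$.

**Theorem 4.4.** *The relation $\prec$ is a total order on $V$ that is $j$-sorted for every $1\le j\le q$. Every predecessor of $x$ lies in $C(x)$.*

The last statement means that every transaction has a finite position, even when a component is infinite.

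*Proof.* Transaction $x$ reaches $y$ in $G_j$ if and only if $N_j(x)\subseteq N_j(y)$. The forward direction is transitivity of reachability, and the converse holds because $y\notin N_j(y)$.

Let $K_j(x)$ be the first $j$ entries of $K(x)$. A path in $G_j$ is also a path in every $G_i$ with $i\le j$. It follows that:

- if $x$ reaches $y$ in $G_j$, then $K_j(x)\le K_j(y)$;
- $K_j(x)=K_j(y)$ exactly when $x$ and $y$ share a component of $G_j$.

Since $G_q$ is acyclic, all keys are distinct and $\prec$ is total. In a lexicographic order, the elements with a given prefix form an interval, and these intervals appear in the order of their prefixes. So $\prec$ is $j$-sorted.

If $y\notin C(x)$, then $(x,y)$ is an edge between two singleton components of $G_q$. Hence $x\prec y$. ∎

When $f=0$, a pair with $w(x,y)=n$ has $u(x,y)=q$. So $\prec$ also meets, with singleton batches, the requirements that Theorem 1.1 excludes.

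## 5 Streaming the Batches

### 5.1 Reachability Is Local

Call a complete transaction $x$ *settled* once all members of $C(x)$ are complete, and *ready* once all members of $C(x)$ are settled.

**Lemma 5.1.** *Every transaction eventually becomes ready. In a timely execution, $x$ is settled before $t_x+2\Delta$ and ready before $t_x+3\Delta$.*

*Proof.* The first claim holds because each $C(x)$ is finite and every transaction becomes complete. In a timely execution, each $y\in C(x)$ appears by the time $x$ is complete, so $t_y<t_x+\Delta$. Thus $y$ is complete before $t_x+2\Delta$, which proves the bound for settling. Applying that bound to each $y\in C(x)$ proves the bound for readiness. ∎

**Lemma 5.2.** *Once $x$ is settled, the events so far determine every $N_j(x)$ and the subgraph of $G_j$ that it induces. Each $N_j(x)$ is a union of components of $G_j$.*

As in [9, Lemma 5.6], locality comes from the unanimous edges to later transactions.

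*Proof.* No edge of $G_j$ enters $N_j(x)$ from outside. Conversely, a set that omits $x$ and has no entering edge is unreachable from $x$. By (1), $N_j(x)$ is therefore the largest subset of $C(x)\setminus\{x\}$ with no entering edge.

All members of $C(x)$ are complete. By Lemma 4.1, every edge into them is known, including edges from incomplete transactions. This determines $N_j(x)$ and its induced subgraph. A set with no entering edge is a union of components. ∎

### 5.2 An Algorithm for All Thresholds

> **Algorithm 1.** When a transaction $x$ becomes ready, compute $K(y)$ for every $y\in C(x)$. Take those $y$ with $K(y)\le K(x)$ that are not yet in the log, and append them in increasing order of key.

**Theorem 5.3.** *Algorithm 1 is live, has delay $3\Delta$, and outputs the ordering $\prec$. It therefore meets every requirement with a nonempty core.*

*Proof.* The keys are available by Lemma 5.2. By Theorem 4.4, the set $\{y\in C(x):K(y)\le K(x)\}$ is the entire initial segment of $\prec$ that ends at $x$. By induction, the log is always an initial segment of $\prec$, and it contains every ready transaction. Now apply Lemmas 5.1 and 4.2. ∎

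Batch boundaries are available at once: two logged transactions share a batch at level $j$ exactly when their sets $N_j$ agree. When $s=0$, the log depends only on the current votes, so the algorithm is monotonic in the sense of [9, Definition 5.1].

### 5.3 A Faster Algorithm for One Threshold

Fix $j$. Write $N(x)=N_j(x)$, and let $[x]$ be the component of $x$ in $G_j$. The order inside a component is now unconstrained, so $x$ need not wait for the keys of other transactions.

> **Algorithm 2.** Process transactions one at a time as they become settled, skipping those already in the log. To process $x$:
>
> 1. If the log is nonempty and its last entry $a$ lies in $N(x)$, append the rest of $[a]$.
> 2. Append the remaining components of $N(x)$ in topological order, each one contiguously.
> 3. Append $x$.

**Theorem 5.4.** *Algorithm 2 is live, has delay $2\Delta$, and outputs a $j$-sorted ordering. It therefore meets every requirement whose core contains $j$.*

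*Proof.* Lemma 5.2 shows that the steps can be carried out. Lemma 5.1 gives liveness and the delay.

We maintain the following invariant after each transaction is processed. If the last entry is $a$, then the log consists of the components of $N(a)$, contiguous and in topological order, followed by some members of $[a]$. This holds after the first transaction.

Suppose $x$ is processed next. It is not in the log, so $x\notin N(a)$. Thus $a$ reaches $x$, and $N(a)\subseteq N(x)$.

If $x$ also reaches $a$, then $N(x)=N(a)$ and $[x]=[a]$. Only $x$ is appended, and the invariant persists.

Otherwise $N(a)\cup[a]\subseteq N(x)$. No edge enters $N(a)\cup[a]$, because a transaction that reaches $a$ is either unreachable from $a$ or a member of $[a]$. Steps 1 and 2 therefore extend the log to a topological arrangement of all components of $N(x)$. Step 3 restores the invariant.

By the invariant, the logged members of each component are always consecutive, and edges between logged members of distinct components always point forward. So the final ordering is $j$-sorted, and Lemma 4.2 applies. ∎

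### 5.4 Efficient Comparisons

A key can mention the whole past, but comparing two keys needs only a window of the stream.

**Lemma 5.5.** *In a timely execution, let $W$ contain the transactions sent between $\min(t_x,t_y)-2\Delta$ and $\max(t_x,t_y)+2\Delta$. Computing keys in the subgraphs induced on $W$ gives the same order on $x,y$ as $\prec$.*

Given the weights, a comparison thus takes $O(|W|^2)$ operations, using one widest-path search from each of $x$ and $y$. Transactions sent outside the window have no influence on it.

*Proof.* If $t_b\ge t_a+\Delta$, then $(a,b)$ is an edge of every $G_j$ and $(b,a)$ is an edge of none.

Consider a shortest path $v_0,\dots,v_m$ in $G_j$ with $m\ge2$. For $i\ge2$ there is no edge $(v_0,v_i)$, so $t_{v_i}<t_{v_0}+\Delta$. The edge $(v_1,v_2)$ then gives $t_{v_1}<t_{v_0}+2\Delta$. Symmetrically, every vertex of the path is sent after $t_{v_m}-2\Delta$. So restriction to $W$ preserves reachability between $x$ and $y$ at every level.

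In both computations, the keys first differ at the least $j$ for which $x$ and $y$ lie in different components. If one reaches the other in $G_j$, it comes first in both.

Suppose neither does. Every $z$ reachable from $x$ then has $t_z>t_y-\Delta$, since it has no edge to $y$. Together with the upper bound above, this shows that shortest paths from $x$ to members of $W$ stay in $W$. Any $z\in N_j(y)\setminus N_j(x)$ also has $t_z<t_y+\Delta$, and so lies in $W$. The same holds with $x$ and $y$ exchanged. Hence restriction changes neither $N_j(y)\setminus N_j(x)$ nor $N_j(x)\setminus N_j(y)$. ∎

## 6 Lower Bounds

All executions in this section are timely and have finitely many transactions. The algorithm may use a clock and may know $\mathcal R$, $f$, $s$ and $\Delta$.

### 6.1 The Slack Is Necessary

**Theorem 6.1.** *Assume $q\ge\max\{2,2f\}$. Let $(\ell,k)$ be a requirement with $k-\ell<2f+s$, where $k<n$ or $f\ge1$. Every live algorithm has an execution in which it reverses an edge with $w\ge k$, although the edges with $w\ge\ell$ form an acyclic graph.*

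Such an output violates both Definition 3.1 and the definition of [9]. The construction refines the cyclic one in [9, Lemma 3.4], which excludes zero slack for certain parameters.

*Proof.* Let $g=\min\{n-k+f,\lfloor q/2\rfloor\}$, so $g\ge1$. We claim that
$$g+f+s\ge n-\ell+1.\tag{2}$$
If $g=n-k+f$, this is the hypothesis. If $g=\lfloor q/2\rfloor$, then $2f+s\ge1$ gives
$$g+f+s\ge\frac{n-1+2f+s}{2}\ge\frac n2.$$
The left side is an integer and $\lceil n/2\rceil\ge n-\ell+1$, so (2) follows.

Arrange $q-2g+2$ transactions in a directed cycle. For each cycle edge, exactly one rotation of the cycle reverses that edge, and this rotation reverses no other cycle edge. Keep $s$ replicas silent. Split the rest into one group per cycle edge, with two designated groups of size $g$ and all others of size one. Each group votes for the rotation that reverses its edge.

The algorithm outputs an ordering, which must reverse some cycle edge $e$. Choose a designated group $B$ other than the group of $e$. Declare $f$ voting replicas outside $B$ faulty, taking as many as possible from the group of $e$. This is possible because $f\le q/2\le q-g$. Give the faulty and silent replicas the rotation of $B$ as their true order. All other votes are truthful.

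The group of $e$ has size at most $g\le n-k+f$. So at most $n-k$ true orders reverse $e$, and $w(e)\ge k$. By (2), at least $n-\ell+1$ replicas share one true order. Every edge of weight at least $\ell$ points forward in that order, so these edges are acyclic. ∎

### 6.2 One Threshold Needs 2Δ

Fix $0<\theta<\Delta$, and let *slot $i$* mean time $i\theta$. Within a slot, events reach the algorithm replica by replica. Unless stated otherwise, replicas vote on transactions as they receive them. Every transaction below is received within time $\theta$ of being sent.

**Theorem 6.2.** *Let $(\ell,k)$ be a requirement with a nonempty core, where $k<n$ or $f\ge1$. A live algorithm that always meets it has delay at least $2\Delta$.*

*Proof.* The hypotheses give $n/2<\ell<n$, so $n\ge3$. Put $m=\lceil n/2\rceil$, so that $2\le m<n$.

Use transactions $a_1,\dots,a_m$, all of *rank* $m$, and $z_{m+1},\dots,z_n$, where $z_i$ has rank $i$. Send $z_n$ at time $0$ and the others at time $\theta$. Let $\rho_r$ be the rotation of $a_1,\dots,a_m$ that starts at $a_r$. For $c\in\{1,2\}$, let
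$$\pi_c=(\rho_c,\ z_{m+1},\dots,z_n).$$

In slot 1, replica $r$ receives the transactions of rank at least $r$, by increasing rank. If $r\le m$, it receives the $a_i$ in the order $\rho_r$. In slot 2 of execution $c$, each replica receives its remaining transactions in the order $\pi_c$.

We count disagreements with $\pi_c$ in execution $c$.

- A pair of ranks $i<i'$ is reversed exactly by the replicas $r$ with $i<r\le i'$. There are at most $n-m$ of them.
- A pair of the $a_i$ can be reversed only by replicas in $\{1,\dots,m\}\setminus\{c\}$. If the pair is consecutive in $\pi_c$, exactly one replica reverses it.

So every backward edge of $\pi_c$ has weight at most $n/2<\ell$, and every consecutive pair has weight $n-1$. If $k<n$, Observation 3.2 forces the output $\pi_c$.

If $k=n$ and $f\ge1$, consider any consecutive pair. The same votes arise when the one replica that reverses it is faulty and has true order $\pi_c$. The pair then has weight $n$, and no backward weight increases. So the algorithm must respect each consecutive pair, and again outputs $\pi_c$.

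The two executions are identical before time $2\theta$, but $\pi_1$ and $\pi_2$ have different first entries. Nothing can be output before time $2\theta$, although $z_n$ was sent at time $0$. Let $\theta\to\Delta$. ∎

### 6.3 Two Thresholds Need 3Δ

A *schedule* specifies the send times, together with the order and times at which each replica receives the transactions. The next lemma is a standard indistinguishability argument.

**Lemma 6.3.** *Take two schedules with the same send times, in which every transaction is received within time $\theta$. Suppose that before time $T$ they differ at no more than $2f+s$ replicas. Then there are two timely executions, with these respective true orders, that show the algorithm the same events before time $T$.*

*Proof.* Split the differing replicas into sets $F_1,F_2,S$ of sizes at most $f,f,s$. The replicas in $S$ are silent. In execution $c$, those in $F_c$ are faulty and vote according to the other schedule, and the remaining replicas follow schedule $c$. In both executions, $F_1$ follows schedule 2 and $F_2$ follows schedule 1. Every replica outside $S$ votes in time. ∎

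**Theorem 6.4.** *Let $(\ell_1,k_1)$ and $(\ell_2,k_2)$ be requirements with $k_1,k_2<n$ and with nonempty, disjoint cores. A live algorithm that always meets both has delay at least $3\Delta$.*

In the construction, $x$ has an edge of moderate weight to $y$. A much stronger path from $y$ back to $x$ is either completed or broken in slot 3.

*Proof.* Label the requirements so that $k_1-f-s<\ell_2+f$. Put $b_1=k_1$ and $b_2=k_1-2f-s$. Then $\ell_1\le b_2<\ell_2$.

The transactions are $y$ and $z_1,\dots,z_{2n}$. Write $x=z_{2n}$. Send $x$ at time $0$, send $y,z_{n+1},\dots,z_{2n-1}$ at time $\theta$, and send $z_1,\dots,z_n$ at time $2\theta$. Replica $r$ receives the $z_i$ in the following orders.

| | Slot 1 | Slot 2 | Slot 3 |
|---|---|---|---|
| Schedule 1 | $z_{n+r},\dots,z_{2n}$ | $z_r,\dots,z_{n+r-1}$ | $z_{r-1},\dots,z_1$ |
| Schedule 2 | $z_{n+r},\dots,z_{2n}$ | $z_r,\dots,z_{n+r-1}$ | $z_1,\dots,z_{r-1}$ |

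Slot 3 is empty for $r=1$. In schedule $c$, replicas $1,\dots,b_c$ receive $y$ at the end of slot 2, and the others receive it at the start of slot 1.

*Schedule 1 forces $x$ before $y$.* We have $w(x,y)=k_1$. Let $m=\lfloor n/2\rfloor$ and $U=\{y,z_1,\dots,z_m\}$. We show that every edge leaving $U$ has weight at most $m$. Fix $i'>m$.

- Let $i\le m$. A replica $r>i$ receives $z_i$ in slot 3, after every $z$ of larger index. So $w(z_i,z_{i'})\le i\le m$.
- Each replica $r\le m+1$ receives $z_{i'}$ by slot 2. Since $m+1\le k_1$, it receives $y$ at the end of slot 2. So $w(y,z_{i'})\le n-m-1\le m$.

As $m<\ell_1$ and $x\notin U$, Observation 3.2 for $(\ell_1,k_1)$ puts $x$ before $y$.

*Schedule 2 forces $y$ before $x$.* Replica $r$ reverses $(z_i,z_{i+1})$ only if $i+1\in\{r,n+r\}$, and for each $i$ there is exactly one such $r$. Every replica except replica 1 receives $z_1$ in slot 3, after $y$. Hence every edge of the path
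$$y,\ z_1,\ z_2,\ \dots,\ z_{2n}=x$$
has weight at least $n-1\ge k_2$. The replicas $r>b_2$ receive $y$ before everything else, so every edge into $y$ has weight at most $b_2<\ell_2$. Observation 3.2 for $(\ell_2,k_2)$ puts $y$ before $x$.

Before time $3\theta$, the schedules differ only at the $2f+s$ replicas $b_2+1,\dots,b_1$. By Lemma 6.3, there are two corresponding executions in which the logs agree before time $3\theta$. A log that contains $x$ has fixed the order of $x$ and $y$, and this order is wrong in one of the executions. So $x$ is not output before time $3\theta$. Let $\theta\to\Delta$. ∎

*Proof of Theorem 1.1.* Part 1 follows from Theorem 6.1 and Observation 3.2. Part 2 follows from Theorems 5.4 and 6.2. Part 3 follows from Theorems 5.3 and 6.4. ∎

## 7 Related Work

### 7.1 Order-Fairness

The closest work is that of Ramseyer and Goel [9]. We take from it the streaming model, the treatment of minimality through slack, and the goal of serving all thresholds together. Using components as batches is due to Aequitas [6]. Releasing a batch before it ends appears in Themis [5] and in [7], and counting only a quorum of votes is common to many of these protocols.

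Cachin et al. [1], building on Fitzi and Garay [2], show that asynchronous fairness needs a margin of $2f$ honest replicas even for two transactions. Their protocol tolerates $n>3f$, with liveness stated for finitely many transactions and no faults. Appendix B attains the same margin for path strengths, with liveness on infinite streams in the presence of faults.

Vafadar and Khabbazian [15] show that clients can enlarge batches on purpose, and propose Ranked Pairs for ordering inside them. Recent systems make fair ordering cheaper through parallelism [8], clustering [3] or trusted hardware [10]. They are configured with one value of $\gamma$. We know of no earlier determination of the delay that minimal batches require.

### 7.2 Social Choice

The hierarchy of components in a finite weighted digraph was studied by Tarjan [13]. Its connection with Schulze's method is known [11], and Sornat, Vassilevska Williams and Xu [12] use it to compute winners quickly. We claim no novelty for the finite version of the nested ordering. The weaker demand that an edge be respected unless it is a weakest edge of some cycle is the Split Cycle relation of Holliday and Pacuit [4]. In these terms, Algorithm 1 streams a Schulze ranking of countably many candidates, with a delay that does not depend on the number of voters.

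## 8 Conclusion

The minimal batches of all thresholds fit in one log, and that log can be produced with delay $3\Delta$ even when a batch never ends. Below unanimity, a single threshold saves exactly one $\Delta$, and faults cost exactly $2f+s$ votes of slack.

Theorem 1.1 leaves one case open. If $f\ge1$, the cores are nonempty with no common point, and every disjoint pair involves a requirement with $k=n$, we have shown only that the optimal delay lies between $2\Delta$ and $3\Delta$. Our lower bounds also use carefully arranged arrival times. How much sooner can the batches be released when network delays are random?

## Appendix A: Ranked Pairs Can Misorder Components

Take 13 honest replicas. Five receive $dabc$, four receive $abcd$, two receive $cdab$, and two receive $cadb$. The majority edges have weights
$$w(a,b)=13,\qquad w(a,c)=w(b,c)=w(d,b)=9,\qquad w(c,d)=8,\qquad w(d,a)=7.$$

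Apply [9, Definition 3.5] with $\delta=0$. At threshold 9 the graph is acyclic, so the log is $adbc$ or $dabc$. The first fails at threshold 7: it reverses $(d,a)$, and the only forward path from $a$ to $d$ is a single edge of weight 6. Hence $dabc$, the output of Ranked Pairs, is the only ordering that satisfies that definition at all thresholds.

At threshold 8, the components are $\{a\}$ and $\{b,c,d\}$, with a unanimous edge from the first to the second. Both the requirement $(8,8)$ and the conclusion of [9, Lemma 3.6] put $a$ first. Ranked Pairs puts $d$ first.

## Appendix B: Protocol Instantiation

Let $n>3f$ and $s=f$, and assume an atomic broadcast primitive. Each replica broadcasts the transactions it receives, with sequence numbers. A replica's entries are added to its vote in sequence, and repeated transactions are ignored. An honest replica also counts a transaction as received when it first sees it in another vote.

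Let $V$ consist of the transactions that reach an honest replica or appear in a vote. All honest replicas eventually vote on each of them, so each becomes complete. Every honest replica runs Algorithm 1 on the same events and obtains the same log. Define $p_h$ and $p_u$ as $p_w$ was defined in §3.1.

**Corollary B.1.** *With $n>3f$ and atomic broadcast, and with no further timing assumption, this protocol eventually outputs every transaction in $V$. It outputs $x$ before $y$ whenever $p_h(x,y)>p_h(y,x)+2f$.*

*Proof.* Liveness follows from Theorem 5.3. By Lemma 4.1, $|u-h|\le f$ on every edge, so $|p_u-p_h|\le f$ on every pair. Thus $j=p_u(x,y)$ exceeds $p_u(y,x)$. In $G_j$, therefore, $x$ reaches $y$ and $y$ does not reach $x$. The log is $j$-sorted, so $x$ comes first. ∎
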